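# THE APPROXIMABILITY OF BILEVEL TOLL SETTING IN CONGESTED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Toll setting under congestion is a bilevel problem with a convex, linearly constrained lower level, and it is commonly solved with implicit gradients. We determine what any polynomial-time method can guarantee for it. When the goal is minimum travel time and the tolls are restricted, the approximation threshold is exactly the *price of anarchy* of the latency functions. That is, unless P = NP, no efficient algorithm has a better constant ratio than charging no tolls at all. This holds for every class of latencies that contains one with positive free-flow time. The threshold is $4/3$ for affine latencies, even if the lower level is a Euclidean projection, and about $2.15$ for the standard quartic latency. We also settle the toll problem of Tsaknakis, Khanduri and Hong. It is a linear program before its lower level is regularized, and afterwards its threshold on $m$ arcs is $m^{1/2}$, up to a factor $m^{\epsilon}$.

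***Index Terms*–** constrained bilevel optimization, toll setting, price of anarchy, hardness of approximation

## 1. INTRODUCTION

Bilevel problems with a strongly convex, linearly constrained lower level admit implicit gradient methods, which search for stationary points. Tsaknakis, Khanduri and Hong [1] develop such a method and test it on toll setting, where it outperforms several simple rules. A toll authority, however, needs good tolls and not just stationary ones. This raises the question of whether any efficient method can be *guaranteed* to outperform simple rules.

To state the question precisely, consider a directed graph with a set $E$ of $m$ arcs (parallel arcs are allowed), an origin $s$ with no entering arcs, and a destination $t$ with no leaving arcs. Let $\mathcal Y\neq\emptyset$ be the set of $s$–$t$ flows of value $d$, possibly subject to arc capacities. Each arc $e$ has a latency function $\ell_e$ and a toll $x_e$. The problem is

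$$\min_{\mathbf x\in\mathcal X}\Big\{F(\mathbf x):=\sum_{e\in E}y_e^*(\mathbf x)\,\ell_e\big(y_e^*(\mathbf x)\big)\Big\},\tag{1a}$$

$$\mathbf y^*(\mathbf x)\in\arg\min_{\mathbf y\in\mathcal Y}\Big\{\sum_{e\in E}\int_0^{y_e}\ell_e(u)\,du+\mathbf x^T\mathbf y\Big\}.\tag{1b}$$

The *upper level (UL)* (1a) minimizes the total travel time, and the *lower level (LL)* (1b) describes the traffic equilibrium [2]. For $\ell_e(y)=w_e+\gamma y$, problem (1b) is the regularized flow problem used in [1]. If the LL has several solutions, our results hold for every choice of $\mathbf y^*(\mathbf x)$.

When $\mathcal X=\mathbb R^m_+$, the classical marginal-cost tolls induce the best possible flow under the usual convexity assumptions [2]. The problem becomes difficult when $\mathcal X$ is restricted, as it is in practice.

**Prior Works.** Differentiation of traffic equilibria goes back to [3]. For general linearly constrained bilevel problems, finite-time stationarity guarantees are given in [1, 4, 5]. These results do not bound the objective value. Heuristics for restricted tolls appear in [6, 7], and single-level reformulations of pricing with affine latencies appear in [8].

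Hoefer, Olbrich and Skopalik [9] show that tolling a prescribed set of arcs is NP-hard with affine latencies and two commodities, and they solve the case of parallel links. Harks et al. [7] treat parallel links further and also study a limit on the number of tolled arcs. Basu, Lianeas and Nikolova [10] show that the minimum number of toll booths inducing an optimal flow is NP-hard to approximate within $1.1377$. To our knowledge, the approximation threshold of (1a)-(1b) was unknown even for affine latencies.

The results closest in spirit to ours are those of Roughgarden [11] on deleting arcs and of Cole, Dodis and Roughgarden [12] on taxes that count as a social loss. In both models, doing nothing gives the best possible ratio, $4/3$, for affine latencies. Those reductions do not apply to (1a). Here a toll is only a transfer, so an arc that can be closed can also be used to price traffic at no social cost.

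Revenue maximization without congestion is studied in [13, 14, 15]. We borrow several devices from that literature and identify them where they are used.

**Contributions.** Our main result, Theorem 1, shows that the threshold for (1a)-(1b) equals the price of anarchy. It holds for one commodity on an acyclic network, and it persists if subsidies are allowed. For latencies of polynomial growth it also covers toll budgets and booth limits, even if the algorithm may exceed them polynomially. The key element is a polynomial-size *switch*: a subnetwork that tolls can close, but in which they can collect almost nothing.

Corollary 1 shows that it is NP-hard to decide whether tolls help at all, and it raises the factor $1.1377$ of [10] to $m^{1-\epsilon}$. Theorem 2 gives nearly matching upper and lower bounds for the UL objective used in [1].

### 1.1. Motivating Applications

**Second-Best Pricing.** Only a given set $S\subseteq E$ of roads may be tolled [6, 7, 9]:
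$$\mathcal X_S=\{\mathbf x\ge\mathbf 0: x_e=0\text{ for }e\notin S\}.$$

**Toll Booth Location.** Any road may be tolled, but only $k$ booths can be built [7, 10]:
$$\mathcal X_k=\{\mathbf x\ge\mathbf 0:\mathbf x\text{ has at most }k\text{ nonzero entries}\}.$$

**Toll Budget.** As in [1], the sum of the tolls is limited:
$$\mathcal X_c=\{\mathbf x\ge\mathbf 0:\mathbf 1^T\mathbf x\le c\}.$$
Requiring $\mathbf 1^T\mathbf x=c$ changes nothing. Unused budget can be spread evenly over the arcs leaving $s$, which adds a constant to the LL objective. We call this *topping up*.

## 2. THE PROPOSED CONSTRUCTION AND ANALYSIS

### 2.1. The Price of Anarchy

The latencies are drawn from a fixed class $\mathcal L$, which may consist of a single function.

**Assumption 1.** *For the class $\mathcal L$, we assume*

1. *Every $\ell\in\mathcal L$ is a continuous nondecreasing map from $[0,\infty)$ to $[0,\infty)$.*
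2. *Some $\ell_0\in\mathcal L$ satisfies $\ell_0(0)>0$.*
3. *(Needed only for $\mathcal X_k$ and $\mathcal X_c$.) This $\ell_0$ is bounded by a polynomial.*

The price of anarchy of such a class is [16, 17]

$$\alpha(\mathcal L):=\sup\Big\{\frac{r\ell(r)}{u\ell(u)+(r-u)\ell(r)}:\ \ell\in\mathcal L,\ 0\le u\le r,\ r\ell(r)>0\Big\}.\tag{2}$$

**Remark 1.** *For polynomials of degree at most $q$ with nonnegative coefficients, $\alpha=(1-q(q+1)^{-(q+1)/q})^{-1}$ [16]. Letting $r\to\infty$ shows that any single such polynomial of degree $q$ has the same value. Thus $\alpha(\{1+y\})=4/3$, and the Bureau of Public Roads latency has $\alpha(\{1+0.15y^4\})\approx2.15$.*

The following upper bound is known. We include its short proof.

**Lemma 1** (Zero Tolls [16, 17])**.** *If $\alpha=\alpha(\mathcal L)$ is finite, then $F(\mathbf 0)\le\alpha\sum_ey_e\ell_e(y_e)$ for every $\mathbf y\in\mathcal Y$.*

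*Proof.* For all $u,r\ge0$ we have $u\ell(u)\ge r\ell(r)/\alpha+(u-r)\ell(r)$. This follows from (2) if $u\le r$, and from monotonicity otherwise. Apply it with $u=y_e$ and $r=y_e^*(\mathbf 0)$, and sum over $e$. The terms $(u-r)\ell(r)$ have a nonnegative sum by the optimality condition of (1b). □

The networks in this section are acyclic and have no capacities. In this case a flow solves (1b) exactly when it decomposes into $s$–$t$ paths that are cheapest for the arc *costs* $\ell_e(y_e)+x_e$ [2]. We call these paths *used*. If $\lambda$ is their common cost, then

$$F(\mathbf x)=\lambda d-\mathbf x^T\mathbf y^*(\mathbf x).\tag{3}$$

### 2.2. Switches and Locks

Fix a rational $\eta\in(0,1/100]$. Let $\varphi$ be a 3-CNF formula, and let $N$ be its number of variables plus its number of clauses.

A *skeleton* is an acyclic graph with an entry and an exit. Each arc $a$ is either a *toll arc*, of length $\tau_a=0$, or a *free arc*, of length $\tau_a\ge0$. A cost vector $\mathbf p$ is *$\sigma$-admissible* if

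$$\tau_a\le p_a\le(1+\eta)\tau_a+\sigma\quad\text{for every free arc }a.\tag{4}$$

The costs of toll arcs are arbitrary real numbers. Paths run from entry to exit, and $\tau(P)$ and $p(P)$ denote sums along a path $P$.

**The switch.** For $j\ge0$, define

$$\delta_j=\frac\eta N(1+\eta)^j,\qquad\Delta_j=\sum_{i<j}\delta_i=\frac{(1+\eta)^j-1}{N}.$$

These numbers satisfy

$$\delta_j=\eta\Delta_j+\eta/N.\tag{5}$$

Let $J$ be the least integer with $\Delta_J\ge1$, and let $D_J$ be a single toll arc. For $j<J$, form $D_j$ from two disjoint copies $D',D''$ of $D_{j+1}$ and three free arcs:

- a *link* of length $0$ from the exit of $D'$ to the entry of $D''$;
- a *bypass* of length $\delta_j$ from the entry of $D'$ to the entry of $D''$;
- a *bypass* of length $\delta_j$ from the exit of $D'$ to the exit of $D''$.

The entry of $D_j$ is that of $D'$, and its exit is that of $D''$. A *switch* is $D_0$ together with a free arc of length $1$ from entry to exit, called the *cap*. It has $2^J$ toll arcs and $O(2^J)=N^{O(1/\eta)}$ arcs in all.

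The doubling pattern follows the recursive instances with which Roch, Savard and Marcotte [13] show that their revenue bound is tight. The geometric growth of the $\delta_j$ allows us to put $N$ switches in series while the total that can be collected in them stays small.

**Lemma 2** (Switch)**.**

1. *A switch has a path of length $0$. Every path other than the cap contains a toll arc.*
2. *Let $\mathbf p$ be $\sigma$-admissible with $\sigma\le\eta/(N(J+1))$. Then every $\mathbf p$-cheapest path $P$ satisfies*
$$p(P)\le(1+5\eta)\tau(P)+5\eta/N.$$

*Proof.* A path through $D_j$ either uses one bypass and one copy of $D_{j+1}$, or uses the link and both copies. Part 1 follows by induction.

For part 2, suppose first that $P$ is the cap, or that it uses a bypass at each of the levels $0,\dots,J-1$. Then $\tau(P)\ge1$. Comparing $P$ with the cap gives
$$p(P)\le1+\eta+\sigma\le(1+\eta)\tau(P)+\sigma,$$
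which suffices.

Otherwise, for some $j<J$, the path consists of one bypass at each of the levels $0,\dots,j-1$ and a subpath that crosses a copy of $D_j$ through its link. Write this subpath as $P',a,P''$, where $a$ is the link. Each of the segments $(P',a)$ and $(a,P'')$ can be replaced by a bypass, so each costs at most $(1+\eta)\delta_j+\sigma$. Since $p_a\ge0$, the whole subpath costs at most $4\delta_j+2\sigma$. Using (5),

$$p(P)\le(1+\eta)\Delta_j+j\sigma+4\delta_j+2\sigma\le(1+5\eta)\Delta_j+\frac{4\eta}N+(J+1)\sigma.$$

Finally, $\Delta_j\le\tau(P)$ and $(J+1)\sigma\le\eta/N$. □

**The lock.** Place the following in series: one *stage* for each variable, a toll arc $z$, and one stage for each clause. A stage consists of parallel branches, one for each of its literals. For a variable stage, these are the variable and its negation. A branch consists of a free arc of length $0$, a switch, and another free arc of length $0$.

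Next, add *conflict arcs*, in the manner of [13, 14]. These are free arcs of length $0$. One runs from the exit of each switch in a variable stage to the entry of each switch in a clause stage that carries the opposite literal.

The resulting skeleton is the *lock*. Every path through it uses either $z$ or exactly one conflict arc. Let $M$ be its number of arcs, which is polynomial in $N$, and set $\sigma:=\eta/M$. Since $M\ge N2^J\ge N(J+1)$, Lemma 2 applies with this $\sigma$.

**Lemma 3** (Lock)**.**

1. *Suppose $\varphi$ is satisfiable and $\theta\in[0,1]$. There are tolls in $[0,1]$ on the toll arcs such that some path has length $0$ and total toll $\theta$, while every path without a cap has total toll at least $\theta$.*
2. *Suppose $\varphi$ is unsatisfiable and $\mathbf p$ is $\sigma$-admissible. Then every $\mathbf p$-cheapest path $P$ satisfies*
$$p(P)\le(1+5\eta)\tau(P)+7\eta.\tag{6}$$

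*Proof.* For part 1, fix a satisfying assignment, and select in every stage one switch whose literal is true. Put toll $0$ on the toll arcs of the selected switches, toll $1$ on those of the other switches, and toll $\theta$ on $z$. By Lemma 2.1, there is a path of length $0$ through $z$ and the selected switches. A path that avoids $z$ crosses two switches with opposite literals. One of them is not selected, so there the path uses the cap or pays at least $1$.

For part 2, set $\tilde P=P$ if $P$ avoids $z$. If $P$ uses $z$, it chooses a truth assignment and one literal in each clause. One of these literals is false, so a conflict arc joins a vertex of $P$ before $z$ to a vertex of $P$ after $z$. In this case let $\tilde P$ be $P$ shortcut by that arc.

In both cases $p(P)\le p(\tilde P)$ and $\tau(\tilde P)\le\tau(P)$. The path $\tilde P$ consists of at most $N$ switch crossings and at most $2N$ other arcs, all free and of length $0$. Each crossing is a subpath of $P$, so it is cheapest in its switch. By Lemma 2.2,
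$$p(\tilde P)\le(1+5\eta)\tau(\tilde P)+5\eta+2N\sigma.$$
Since $N\sigma\le\eta$, inequality (6) follows. □

### 2.3. Hardness Analysis

Pigou's network consists of a congestible road and a road of constant latency. We put a lock in series with the congestible road. Traffic can then be diverted by a toll if $\varphi$ is satisfiable, and essentially only by delay if it is not.

**Theorem 1** (Approximation Threshold)**.** *Suppose Assumptions 1.1 and 1.2 hold, and fix $1\le\rho<\alpha(\mathcal L)$ and $\epsilon\in(0,1)$. Given an acyclic network with latencies from $\mathcal L$ and a set $S$ of arcs, it is NP-hard to distinguish between the following cases:*

- **(Y)** *Some $\mathbf x\in\mathcal X_S$ has $F(\mathbf x)\le F(\mathbf 0)/\rho$.*
- **(N)** *Every $\mathbf x$ supported on $S$, with entries of either sign, has $F(\mathbf x)\ge(1-\epsilon)F(\mathbf 0)$.*

*Suppose Assumption 1.3 also holds, and fix a polynomial $Q$ with positive integer coefficients. Put $k=|S|$. Then the reduction can also supply a budget $c$ such that $\mathbf 1^T\mathbf x\le c$ in case (Y), while the bound in case (N) extends to every $\mathbf x\ge\mathbf 0$ that has at most $Q(k)$ nonzero entries or satisfies $\mathbf 1^T\mathbf x\le Q(k)c$.*

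*Consequently, over each of $\mathcal X_S$, $\mathcal X_k$ and $\mathcal X_c$, the optimal value of (1a)-(1b) is NP-hard to approximate within any constant below $\alpha(\mathcal L)$, and $\mathbf x=\mathbf 0$ achieves the ratio $\alpha(\mathcal L)$.*

*Proof.* We reduce from 3-SAT.

**Step 1: The network.** By (2) and continuity, there are $\ell_1\in\mathcal L$ and rationals $0<u<r$ with $\ell_1(r)>0$ such that

$$\nu:=\frac{\ell_1(u)}{\ell_1(r)}<1,\qquad\beta:=1-\frac ur(1-\nu)<\frac1\rho.$$

Choose $\eta$ so that $\beta+4\eta\le1/\rho$, $2\eta<1-\nu$ and $16\eta\le\epsilon$. Since $\ell_0(0)>0$, we can also fix rationals $\zeta>0$ and $0<\xi\le r$ with

$$\ell_1(r)\le\zeta\ell_0(0)\le\zeta\ell_0(\xi)\le(1+\eta)\ell_1(r).\tag{7}$$

None of these constants depends on $\varphi$. Put $\kappa=0$ for the first part of the theorem. For the second part put $\kappa=2kQ(k)$, where $k$ is the number of toll arcs in the lock. Define

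$$B=\lceil\kappa/\sigma\rceil,\qquad R=1+B+\lceil B/\eta\rceil,\qquad d=Rr,\qquad h=1+B+\lceil d/\xi\rceil.$$

Choose an integer $K$ such that $\Lambda:=K\ell_1(r)$ satisfies $\ell_0(d)\le\sigma\Lambda$. A polynomial $K$ suffices: in the first part $d=r$ is constant, and in the second part Assumption 1.3 applies.

A *lane* is a directed path with private interior vertices. As in [16], we use parallel lanes to imitate constant latencies. The network has demand $d$ and is built as follows.

- Join $s$ to the entry of the lock by $R$ *congested lanes*, each having $K$ arcs of latency $\ell_1$. The exit of the lock is $t$.
- Add one more free arc, of length $1$, from $s$ to $t$. This is the *direct road*.
- Replace every free arc $a$, including the direct road, by $h$ parallel lanes, each having $\lf\zeta K\tau_a\rfloor+1$ arcs of latency $\ell_0$.
- Keep every toll arc as a single arc of latency $\ell_0$. These arcs form $S$.

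The network is acyclic and has polynomial size. Let $c$ be a rational in $[k\Lambda,2k\Lambda]$.

*From now on, latencies, tolls and $F$ are measured in units of $\Lambda$.* An arc of $S$ then has latency at most $\sigma$. A congested lane has latency $\nu$ at flow $u$ and latency $1$ at flow $r$. By (7), a lane of the free arc $a$ always has latency at least $\tau_a$. Its latency is at most $(1+\eta)\tau_a+\sigma$ when its flow is at most $\xi$. Doubling $K$ in advance, we may assume that the additive term in this last bound is $\sigma/2$.

**Step 2: Admissibility.** Call $\mathbf x$ *restrained* if

$$x_e\ge0\ \text{ for all }e\notin S,\qquad\sum_{e\notin S}\min\{x_e,\sigma/2\}\le B\sigma/2.$$

Every toll vector mentioned in the theorem is restrained, provided that $B\ge2\kappa/\sigma$. We ensure this by doubling the value of $B$ in Step 1 before $R$, $d$, $h$ and $K$ are chosen. Indeed, each such vector satisfies $\sum_{e\notin S}\min\{x_e,1\}\le\kappa$.

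Fix a restrained $\mathbf x$ and an equilibrium for it. Call a lane *expensive* if its total toll exceeds $\sigma/2$. Each expensive lane contributes at least $\sigma/2$ to the sum above, so there are at most $B$ of them.

For a free arc $a$, let $p_a$ be the least cost of one of its lanes. For a toll arc, let $p_a$ be its cost. At most $d/\xi$ lanes of $a$ carry more than $\xi$. By the choice of $h$, some lane of $a$ carries at most $\xi$ and is not expensive. Hence (4) holds for every free arc. In particular, the direct road gives

$$\lambda\le1+\eta+\sigma\le1+2\eta.\tag{8}$$

For $\mathbf x=\mathbf 0$ we also have $\lambda\ge1$, since either the direct road is used or some congested lane carries at least $r$. By (3),

$$d\le F(\mathbf 0)\le(1+2\eta)d.\tag{9}$$

**Step 3: Satisfiable formulas.** Use the tolls of Lemma 3.1 with $\theta=1-\nu-2\eta$. They are supported on $S$ and respect the budget $c$. Each arc on the path of length $0$ adds at most $\sigma$ to its toll. The lock can therefore be crossed at cost at most $\theta+M\sigma=\theta+\eta<1$. It follows that no used path contains a cap, and all traffic through the lock pays at least $\theta$.

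At least $Ru$ units of traffic go through the lock. Otherwise some congested lane carries less than $u$, which gives $\lambda\le\nu+\theta+\eta<1$. The direct road is then unused, so all $d\ge Ru$ units go through the lock, a contradiction.

Combining (3), (8) and (9),

$$F(\mathbf x)\le(1+2\eta)d-\theta Ru\le(\beta+4\eta)d\le F(\mathbf 0)/\rho.$$

**Step 4: Unsatisfiable formulas.** Let $\mathbf x$ be restrained, and let $\mu\ge0$ be the least cost of a congested lane. Every used congested lane costs exactly $\mu$.

A used expensive congested lane has strictly smaller latency than any congested lane that is not expensive, so it also has smaller flow. The expensive congested lanes thus carry at most $Bd/(R-B)\le\eta d$ units in total.

We claim that every used path avoiding these lanes has latency at least $1-13\eta$. This is clear for the direct road. Any other such path follows a $\mathbf p$-cheapest path $P$ of the lock, and its latency is at least $\mu-\sigma+\tau(P)$. There are two cases.

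- If the direct road is unused, some congested lane carries at least $r$, so $\mu\ge1$.
- If the direct road is used, then $\lambda\ge1$, and (6) gives
$$1\le\lambda=\mu+p(P)\le(1+5\eta)\big(\mu+\tau(P)\big)+7\eta.$$
Hence $\mu+\tau(P)\ge1-12\eta$.

Since $\sigma\le\eta$, the claim follows. Together with (9), it gives

$$F(\mathbf x)\ge(1-\eta)(1-13\eta)d\ge(1-14\eta)d\ge(1-\epsilon)F(\mathbf 0).\tag{10}$$

This proves the gap statement. By Step 3 and (10), the optimal value is at most $d/\rho$ in one case and at least $(1-\epsilon)d$ in the other. The ratio $(1-\epsilon)\rho$ can be made to exceed any constant below $\alpha(\mathcal L)$. The matching upper bound is Lemma 1. □

**Remark 2.** *Take $\mathcal L=\{1+y\}$. Then (1b) is the Euclidean projection of $-(\mathbf 1+\mathbf x)$ onto $\mathcal Y$, and $F$ can be evaluated exactly in polynomial time [18]. Unless P = NP, no polynomial-time method outputs tolls with a ratio of $4/3-\epsilon$. This is consistent with convergence to stationary points, and it shows that even a perfectly conditioned LL does not improve the global guarantee.*

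The construction also answers two questions that require exact latencies.

**Corollary 1** (Savings and Booths)**.** *Consider acyclic networks with affine latencies, constants included, and fix $\epsilon>0$.*

1. *It is NP-hard to distinguish whether $\mathbf x=\mathbf 0$ is optimal over $\mathcal X_S$ or some $\mathbf x\in\mathcal X_S$ has $F(\mathbf x)\le(3/4+\epsilon)F(\mathbf 0)$. Thus, unless P = NP, no positive fraction of the possible savings can be guaranteed in polynomial time.*
2. *The least number of booths with nonnegative tolls that induce a flow of minimum travel time is NP-hard to approximate within $m^{1-\epsilon}$.*

*Proof.* For part 1, give every arc $a$ of the lock the constant latency $\tau_a$. Use one congested arc of latency $y$, a direct road of latency $\omega=1+12\eta$, and demand $1$. Then $F(\mathbf 0)=1$.

If $\varphi$ is satisfiable, take $\theta=1/2$ in Lemma 3.1. The cheapest paths of the lock have length $0$ and toll $1/2$. The congested arc then carries $\omega-1/2$, and (3) gives $F=3/4+6\eta$.

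Now let $\varphi$ be unsatisfiable and $\mathbf x\in\mathcal X_S$. If the direct road is unused, the congested arc alone gives $F\ge1$. If it is used, let $\mu$ be the latency of the congested arc. Each used lock path $P$ has $\mu+p(P)=\omega$, so (6) gives $\mu+\tau(P)\ge1$. Again $F\ge1$.

For part 2, take the network of Theorem 1 with $\eta=1/100$, $r=1$, $B=\lceil2\kappa/\sigma\rceil$ and $h=B+1$, where $\kappa$ is chosen below. Make every lane a single arc. Congested lanes have latency $y$, lanes of a free arc $a$ have latency $\tau_a$, and toll arcs have latency $0$. Then $d=R$ and $m=O(\kappa M^2)$.

A flow that puts $f_i$ on the $i$th congested lane has travel time at least $d+\sum_i(f_i^2-f_i)\ge3d/4$. This value is attained by $f_i=1/2$ and a lock path of length $0$.

If $\varphi$ is satisfiable, the tolls with $\theta=1/2$ induce such a flow using at most $M$ booths. If it is not, Steps 2 and 4 apply to every $\mathbf x\ge\mathbf 0$ with at most $\kappa$ nonzero entries, and they give $F(\mathbf x)\ge0.86d$. The gap $\kappa/M$ exceeds $m^{1-\epsilon}$ when $\kappa$ is a large enough fixed power of $M$. □

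## 3. THE REGULARIZED TOLL PROBLEM

In the experiments of [1], the leader maximizes the users' total outlay. Given weights $\mathbf w\ge\mathbf 0$, a capacitated flow polytope $\mathcal Y$ and a budget $c$, the problem is

$$\max_{\mathbf x\ge\mathbf 0,\ \mathbf 1^T\mathbf x=c}\Big\{U(\mathbf x):=(\mathbf w+\mathbf x)^T\mathbf y^*(\mathbf x)\Big\},\tag{11a}$$

$$\mathbf y^*(\mathbf x)=\arg\min_{\mathbf y\in\mathcal Y}\Big\{(\mathbf w+\mathbf x)^T\mathbf y+\frac\gamma2\|\mathbf y\|^2\Big\}.\tag{11b}$$

All data are rational. Let $g^*(\mathbf x)$ be the optimal value of (11b), which is concave in $\mathbf x$. For $\gamma=0$ we have $U=g^*$, so duality turns (11a)-(11b) into a linear program (cf. [19]). The regularizer is added in [1] to make the LL strongly convex. We show that it also makes the UL hard to approximate.

Algorithm 1 has the best possible exponent. Its halving step is analogous to the geometric search in the single-price algorithm of [15].

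---

**Algorithm 1** Approximation of (11a)-(11b)

1. Compute $\mathbf y^0=\mathbf y^*(\mathbf 0)$ and $\bar y=\|\mathbf y^0\|_\infty$. Set $I=\lceil\log_2m\rceil$.
2. Compute $\hat{\mathbf x}\in\arg\max_{\mathbf x\in\mathcal X_c}g^*(\mathbf x)$.
3. Form the following candidates:
   - (a) the vector $\mathbf 0$;
   - (b) a single toll $\min\{c,\gamma\bar y/2\}$ on an arc with $y^0_e=\bar y$;
   - (c) the vectors $2^{-j}\hat{\mathbf x}$ for $j=1,\dots,I$.
4. Top up each candidate, and return the one with the largest $U$.

---

**Theorem 2** (Threshold of the Regularized Problem)**.** *Fix a rational $\gamma>0$. Algorithm 1 runs in polynomial time and has approximation ratio $O(\sqrt{m\log(2m)})$. For every $\epsilon\in(0,1/2)$, problem (11a)-(11b) is NP-hard to approximate within $m^{1/2-\epsilon}$, even when all capacities lie in $\{1,2\}$.*

*Proof.* **Upper bound.** Step 1 is a convex quadratic program, and so is Step 2 after dualizing the LL. Both can be solved in polynomial time [18].

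Let $A$ be the value returned. Topping up never decreases $U$. For candidate (a), it puts at least $c/m$ on each arc leaving $s$, so

$$A\ge\mathbf w^T\mathbf y^0+cd/m.\tag{12}$$

The flow $\mathbf y^*(\mathbf x)$ is the projection of $-(\mathbf w+\mathbf x)/\gamma$ onto $\mathcal Y$, so it is $(1/\gamma)$-Lipschitz in $\mathbf x$. The arc tolled in candidate (b) therefore keeps a flow of at least $\bar y/2$. Hence

$$A\ge\tfrac12\bar y\min\{c,\gamma\bar y/2\}.\tag{13}$$

Using $\mathbf y^*(\mathbf x)$ as a feasible point for the toll $2\mathbf x$ gives
$$g^*(2\mathbf x)-g^*(\mathbf x)\le\mathbf x^T\mathbf y^*(\mathbf x)\le U(\mathbf x).$$
The flow $\mathbf y^0$ contains no cycle, because removing one would lower the LL objective. Thus $\bar y\le d$, and
$$g^*(2^{-I}\hat{\mathbf x})-g^*(\mathbf 0)\le2^{-I}\hat{\mathbf x}^T\mathbf y^0\le cd/m\le A.$$
Summing over the candidates in (c), we obtain

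$$D:=g^*(\hat{\mathbf x})-g^*(\mathbf 0)\le(I+1)A.\tag{14}$$

Now take any feasible $\mathbf x$, and set $\mathbf v=\mathbf y^*(\mathbf x)-\mathbf y^0$. Then

$$\begin{aligned}U(\mathbf x)&=g^*(\mathbf x)-g^*(\mathbf 0)+\mathbf w^T\mathbf y^0+\frac\gamma2\big(\|\mathbf y^0\|^2-\|\mathbf y^0+\mathbf v\|^2\big)\\&\le D+A+\sqrt m\,\gamma\bar y\|\mathbf v\|.\end{aligned}$$

The Lipschitz bound gives $\gamma\|\mathbf v\|\le c$. Strong convexity of the untolled LL, together with $\mathbf x^T\mathbf y^*(\mathbf x)\ge0$, gives $\gamma\|\mathbf v\|^2\le2D$.

If $c\le\gamma\bar y/2$, then (13) yields $\gamma\bar y\|\mathbf v\|\le c\bar y\le2A$. Otherwise it yields $\gamma\bar y^2\le4A$, so $\gamma\bar y\|\mathbf v\|\le\sqrt{8AD}$. In both cases, (14) implies

$$U(\mathbf x)\le\Big(I+2+\sqrt{8m(I+1)}\Big)A.$$

**Lower bound.** By rescaling $\mathbf w$ and $c$, we may assume $\gamma=1$. As in [11], we reduce from the following NP-complete problem [20]. Given a directed graph $H$ with $n$ arcs and distinct vertices $s_1,t_1,s_2,t_2$, decide whether it has vertex-disjoint $s_1$–$t_1$ and $s_2$–$t_2$ paths.

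Set $c=n(n+3)$ and $K=(3c)^{\lceil1/\epsilon\rceil}$. Add vertices $s,t,b$ to $H$, together with

- one arc $(s,s_1)$, one arc $(t_2,t)$, $K$ arcs $(s,s_2)$ and $K$ arcs $(b,t)$, all of capacity $1$;
- $K$ lanes from $s_2$ to $b$, each having $K$ arcs;
- an arc $z=(t_1,b)$ of weight $K+1$.

All other capacities are $2$, and all other weights are $0$. The demand is $K+1$, so every feasible flow saturates the arcs at $s$ and $t$.

Suppose disjoint paths $P_1,P_2$ exist. Put toll $n+3$ on every other arc of $H$, and top up. Consider the flow with one unit on $P_1$, $P_2$ and $z$, and $(K-1)/K$ units on each lane. We certify its optimality with vertex potentials $\pi$.

Set $\pi(s_2)=0$, $\pi(b)=K-1$ and $\pi(t_1)=-3$. Let $\pi$ increase by $1$ along each arc of $P_1$ and $P_2$, and by $(K-1)/K$ along each lane arc. Set $\pi=0$ on the rest of $H$.

The arcs at $s$ and $t$ have fixed flow and can be ignored. On every other arc with positive flow, the increase in $\pi$ equals the marginal cost $w_e+x_e+y_e$. On each unused arc, the increase is at most $n+3$, which is its toll. These are the KKT conditions of (11b), so the flow is optimal and $U\ge K+1$.

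Now suppose that no disjoint paths exist, and let $\mathbf x$ be feasible. We claim that $y_z^*(\mathbf x)=0$. If not, then within $H$ both $s_1$ and $s_2$ have positive supply, and both $t_1$ and $t_2$ have positive demand. A path decomposition of the flow in $H$ contains either an $s_2$–$t_1$ path, or both an $s_1$–$t_1$ path and an $s_2$–$t_2$ path. In the second case the two paths meet. Either way, some $s_2$–$t_1$ path has positive flow on all its arcs. Followed by $z$, it has marginal cost at least $K+1$.

The lanes carry at most $K$ units in total, so their marginal costs sum to at most $K^2+c$. Some lane therefore has marginal cost at most $K+c/K<K+1$, and in particular its flow is below its capacity $2$. Moving a small amount of flow to this lane lowers the LL objective, a contradiction.

Thus $y_z^*(\mathbf x)=0$ and $U(\mathbf x)=\mathbf x^T\mathbf y^*(\mathbf x)\le2c$. Since $m=K^2+2K+n+3\le2K^2$, the gap $(K+1)/(2c)$ exceeds $m^{1/2-\epsilon}$. □

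## 4. CONCLUSION

We determined the approximation threshold of restricted toll setting in congested networks. For total travel time it equals the price of anarchy, whether the restriction concerns the locations, the number or the sum of the tolls. For the objective of [1], regularizing the lower level turns a linear program into a problem whose best approximation exponent is $1/2$. Better global guarantees, for implicit gradient methods or any others, must therefore rely on further structure in the instance. Planar networks are a natural case to study next, since our lock is not planar. Latency classes in which every function vanishes at zero also remain open.
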